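# The Exchange Rate between Utility Maximizers and Value Maximizers in Sequential Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

With one item and personalized prices, selling to ROI-constrained value maximizers is no harder than selling to utility maximizers [Deng et al., 2022]. We ask what remains of this reduction in sequential combinatorial auctions, and find the exact answer. For arbitrary monotone valuations, a seller facing value maximizers can collect as revenue a $0.8406\ldots$ fraction, up to an arbitrarily small loss, of the best welfare achievable with utility maximizers. No mechanism guarantees more, even for welfare and even with XOS valuations. For posted bundle prices, the exact welfare fraction is $1-1/e$. We also give a simple rationing rule that achieves $0.820$. As consequences, we obtain prophet inequalities with ratio $0.420$ for XOS and $0.210$ for subadditive value maximizers, both for revenue. The best previous ratios were $1/4$ and $1/8$, and held only for welfare.

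## 1 Introduction

Autobidders are commonly modeled as value maximizers with a return on investment (ROI) constraint: they want as much value as possible, provided that the value covers the payment [Aggarwal et al., 2019]. The theory of sequential auctions, however, was built for utility maximizers. There, a price equal to the opportunity cost of a bundle makes a buyer account for everyone who comes later. A value maximizer ignores this signal. She takes a much more expensive bundle for a slightly higher value whenever she can afford it.

**One item.** Deng, Mirrokni, and Zhang [2022] show that with one item, personalized prices remove the difficulty. In their single-item model, the ROI constraint is averaged over a known value distribution. The seller can therefore predict how far the buyer will stretch, and raise the price by exactly that much. Any welfare guarantee of posted prices for utility maximizers becomes the same revenue guarantee for value maximizers.

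**Many items.** The same paper introduces a combinatorial model, in which the constraint is pooled over the items of the purchased bundle. How far a buyer stretches now depends on her private valuation. For XOS valuations, Deng et al. obtain $1/4$ of the optimal welfare, compared with $1/2$ for utility maximizers, and no revenue guarantee. Kroll and Reiffenhäuser [2026] extend this factor-2 conversion to a wide class of pricing rules, and show that $1/4$ is tight for the prices used. This leaves open whether the loss comes from the mechanisms or from the buyers. We therefore ask: *if utility maximizers are replaced by value maximizers with the same valuations, and the seller may redesign the mechanism freely, what fraction of the welfare can she keep?* We call the worst case of this fraction the *exchange rate*.

### 1.1 Our Results

Let $\mathrm{ON}$ be the welfare of the optimal online allocation policy. This is exactly the best welfare a sequential mechanism can achieve with utility maximizers. We start with posted bundle prices, which may be personalized and adaptive.

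**Proposition 1** (Informal Version of Proposition 2)**.** *The exchange rate of posted bundle prices is exactly $1-1/e$.*

Our main result covers all sequential mechanisms. Let $\kappa\approx1.18956$ be the unique solution in $(1,2)$ of

$$\kappa-1=\max_{y\ge\kappa}\frac{(1-\kappa/y)^y}{y-1}.\tag{1}$$

Uniqueness holds because the right side decreases in $\kappa$.

**Theorem 1** (Informal Version of Theorems 3 and 4)**.** *The exchange rate is exactly $1/\kappa\approx0.8406$. For all monotone valuations, revenue arbitrarily close to $\mathrm{ON}/\kappa$ is achievable. No larger fraction can be guaranteed, even for welfare with XOS valuations.*

The optimal mechanism relies on the buyer respecting her constraint in every outcome of a lottery. We also give a simpler mechanism that does not need this. It treats the prices for utility maximizers as list prices, and serves a buyer with higher probability if she pays more than list.

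**Theorem 2** (Informal Version of Theorem 5)**.** *Posted prices with an explicit rationing rule extract revenue at least $0.820\cdot\mathrm{ON}$, even if buyers average their constraints over lotteries.*

These conversions also improve the known guarantees against the offline optimal welfare $\mathrm{OPT}$ (Section 6).

| Mechanisms | Objective | Against $\mathrm{ON}$ | XOS, against $\mathrm{OPT}$ | Subadditive, against $\mathrm{OPT}$ |
|---|---|---|---|---|
| Earlier posted prices | welfare | $1/2$ (implicit) | $1/4$ | $1/8$ |
| Posted prices | welfare | $1-1/e$ (tight) | $0.317$ | $0.158$ |
| Prices with rationing | revenue | $0.820$ | $0.410$ | $0.205$ |
| All mechanisms | revenue | $1/\kappa$ (tight) | $0.420$ | $0.210$ |

All three of our XOS guarantees use static anonymous item prices as their list prices. We also show that no sequential mechanism guarantees $0.493\cdot\mathrm{OPT}$ with XOS value maximizers, so the classical ratio $1/2$ cannot be recovered.

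### 1.2 Further Related Work

**Posted pricing with value maximizers.** The closest works are Deng et al. [2022] and Kroll and Reiffenhäuser [2026]. The latter also handles budgets and mixed objectives, which we do not. The ratio $1/8$ combines their conversion with the subadditive prophet inequality of Kroll et al. [2026]. Jiang and Skoulakis [2026] improve the guarantee of an anonymous price for one item to $1/e$. For utility maximizers, we use the item prices of Feldman et al. [2015] and the known implementation of the optimal online policy by bundle prices [Correa and Cristi, 2023, Banihashem et al., 2024].

**Randomization and verification.** Offline truthful mechanisms for value maximizers are studied by Fadaei and Bichler [2017], Balseiro et al. [2021], and Lu et al. [2023]. Mehta [2022] and Liaw et al. [2023] show that randomization can improve the equilibria of autobidding auctions. Withholding goods in place of charging money is an idea used by Cole et al. [2013]. Our optimal mechanism uses the ROI constraint to rule out overbidding, which links it to auctions with verification [Fotakis et al., 2014]. The markup density in Section 3 has the form familiar from smoothness proofs for first-price auctions [Syrgkanis and Tardos, 2013].

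## 2 Preliminaries

**Basic setup.** There are $m$ items and $n$ buyers, who arrive in the order $1,\dots,n$. Buyer $i$ has a private monotone valuation $v_i:2^{[m]}\to\mathbb R_+$ with $v_i(\emptyset)=0$. Valuations are drawn independently from known distributions with $\mathbb E[v_i([m])]<\infty$. A valuation is XOS if it is a maximum of nonnegative additive functions, called clauses. We write $S_i$ for the bundle that buyer $i$ receives, and $A_i$ for the items left afterwards, with $A_0=[m]$.

**Mechanisms and the buyer's problem.** An *option* is a lottery over pairs $(S,t)$, where $S$ is an available bundle and $t\ge0$ is a payment. A sequential mechanism shows each buyer a *menu* of options, which always includes leaving. The menu may depend on the history and on the seller's coins. As in Deng et al. [2022, Section 6], we normalize the target ROI to $1$, and a buyer with valuation $v$ chooses an option to

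$$\text{maximize }\ \mathbb E[v(S)]\qquad\text{subject to }\ v(S)\ge t\ \text{ with probability }1.$$

We assume that menus admit best responses and that all choices are measurable. Ties are broken arbitrarily. *Posted bundle prices* are menus with at most one option per bundle, all of them deterministic.

We sometimes consider the *averaged* constraint $\mathbb E[v(S)]\ge\mathbb E[t]$, where the expectation is over the chosen lottery only. The two constraints coincide for posted prices.

**Benchmarks.** Let $\mathrm{OPT}$ be the expected maximum welfare in hindsight. Set $W_{n+1}\equiv0$ and

$$W_i(A)=\mathbb E\Big[\max_{S\subseteq A}\ v_i(S)+W_{i+1}(A\setminus S)\Big],\qquad \mathrm{ON}=W_1([m]).$$

The *opportunity-cost prices* for buyer $i$ with available set $A$ are $q(S)=W_{i+1}(A)-W_{i+1}(A\setminus S)$. Utility maximizers facing these prices achieve welfare $\mathrm{ON}$, and no sequential mechanism achieves more. The *exchange rate* of a class of mechanisms is the infimum over instances of the supremum over the class of $(\text{expected welfare with value maximizers})/\mathrm{ON}$.

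**Converting prices.** Fix an available set $A$ and monotone list prices $q:2^A\to\mathbb R_+$ with $q(\emptyset)=0$. Let

$$u(v)=\max_{S\subseteq A}\ v(S)-q(S).$$

A possibly random menu is a *$(K,\varepsilon)$-conversion* of $q$ if, for every $v$, the bundle $S$ that the buyer receives satisfies

$$\mathbb E[Kv(S)-q(S)]\ \ge\ u(v)-\varepsilon\,(v(A)+q(A)).\tag{2}$$

Here $q(S)$ is the list price, which need not be the payment. Posting $q$ itself is a $(2,0)$-conversion, because $v(S)\ge q(S)$ and $v(S)\ge u(v)$. This is the factor-2 argument of earlier work.

**Lemma 1.** *Suppose that for every buyer and history, (2) holds for the opportunity-cost prices, in expectation over her valuation. Then the expected welfare is at least $(1-2n\varepsilon)\,\mathrm{ON}/K$.*

*Proof.* Both $\mathbb E[v_i(A)]$ and $q(A)$ are at most $\mathrm{ON}$. Adding $W_{i+1}(A_{i-1})$ to both sides of (2) gives

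$$\mathbb E[Kv_i(S_i)+W_{i+1}(A_i)]\ge\mathbb E[W_i(A_{i-1})]-2\varepsilon\,\mathrm{ON}.$$

Now sum over $i$. $\square$

## 3 Warm-up: Posted Bundle Prices

Without lotteries, multiplying all opportunity-cost prices by a common markup is optimal in the worst case.

**Proposition 2.** *For every instance, posted bundle prices achieve welfare at least $(1-1/e)\,\mathrm{ON}$. No larger constant holds for all monotone valuations.*

*Proof of the guarantee.* Let $K=e/(e-1)$. Draw $s\in(0,1]$ with density $1/(K-s)$, which integrates to $1$, and post the prices $q/s$. Let $V_s$ be the value of the bundle $S$ that the buyer takes. Her constraint gives $q(S)\le sV_s$, so $Kv(S)-q(S)\ge(K-s)V_s$.

If $u(v)=0$, this already gives (2). Otherwise let $S^*$ attain $u(v)$. This bundle is affordable whenever $s\ge q(S^*)/v(S^*)$, and hence

$$\mathbb E_s[(K-s)V_s]=\int_0^1V_s\,ds\ \ge\ v(S^*)\Big(1-\frac{q(S^*)}{v(S^*)}\Big)=u(v).$$

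Lemma 1 applies with $\varepsilon=0$. To remove the randomness, choose for each buyer and available set an $s$ with $\mathbb E_v[(K-s)V_s]\ge\mathbb E_v[u(v)]$. $\square$

The matching upper bound is in the appendix, along with the other deferred proofs. It uses a buyer who needs a random number of items and slightly prefers more. Prices that serve her when she needs many also let her take many when she needs few.

Posted prices cannot extract a constant fraction of $\mathrm{ON}$ as revenue in this model. With one item and one buyer with $\Pr[v\ge x]=1/x$ on $[1,H]$, every price earns at most $1$, while $\mathrm{ON}=1+\ln H$.

## 4 The Exchange Rate of General Mechanisms

A value maximizer is indifferent to money that she can afford, but not to the probability of being served. Lotteries therefore give the seller a second currency. This section determines exactly how much it helps.

### 4.1 An Upper Bound Strictly below 1

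**Theorem 3.** *For every $\delta>0$, there is an instance with two-clause XOS valuations in which every sequential mechanism has welfare at most $(1/\kappa+\delta)\,\mathrm{ON}$. This also holds under the averaged constraint.*

**The hard buyer.** Let $\alpha>\kappa$ attain the maximum in (1); numerically, $\alpha\approx1.556$. Put $r_0=\alpha-\kappa$, and let $m=\ell^2$ for a large integer $\ell$. A *hard buyer* has valuation

$$v(S)=\max\Big\{r\,\frac{|S\cap R|}{\ell},\ \ \alpha\,\frac{|S|}{m}\Big\},$$

where $R$ is a uniformly random set of $\ell$ items. Independently of $R$, the number $r$ equals $0$ with probability $P=(r_0/\alpha)^{\alpha-1}$, and has density $(\alpha-1)r^{\alpha-2}/\alpha^{\alpha-1}$ on $[r_0,\alpha]$. Thus she can get value $r$ from a negligible set of items, but prefers to have everything.

Let $\mu=\mathbb E[r]$ and $Y=(r_0/\alpha)^\alpha$. Then $\mu=(\alpha-1)(1-Y)$ and $Pr_0=\alpha Y$. By (1), $Y=(\kappa-1)(\alpha-1)$. Therefore

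$$\mu+Pr_0=\kappa(\alpha-1).\tag{3}$$

**Lemma 2.** *For every available set $A$ and every menu, the bundle $S$ that a hard buyer receives satisfies*

$$\mathbb E\Big[v(S)+\frac{|A\setminus S|}{m}\Big]\le\alpha\,\frac{|A|}{m}+\frac{\alpha-1}{2\sqrt\ell}.$$

*Proof.* Fix $R$. For the option chosen by type $r$, let $V(r)=\mathbb E[v(S)]$, $b(r)=\mathbb E[|S|/m]$, and $G(r)=V(r)-b(r)$. Let $a(r)$ be the expectation of $|S\cap R|/\ell$ times the indicator that the first clause is strictly larger on $S$. Then $V\le ra+\alpha b$.

A type $r'>r$ can afford the option of type $r$, under either constraint. Hence $V(r')\ge V(r)+(r'-r)a(r)$. So $V$ is nondecreasing, and $rV'\ge ra\ge V-\alpha b$ almost everywhere. The function $H(r)=r^{\alpha-1}V(r)$ is then nondecreasing, and almost everywhere

$$H'(r)=r^{\alpha-2}\big((\alpha-1)V+rV'\big)\ge\alpha r^{\alpha-2}G(r).$$

Also $G(0)=(1-1/\alpha)V(0)$. Using $\int_{r_0}^\alpha H'\le H(\alpha)-H(r_0)$ and then $V(0)\le V(r_0)$, we get

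$$\mathbb E_r[G(r)]\le\frac{\alpha-1}{\alpha^\alpha}\Big(r_0^{\alpha-1}V(0)+H(\alpha)-H(r_0)\Big)\le\frac{\alpha-1}{\alpha}V(\alpha).$$

Finally, $V(\alpha)\le\alpha\max\{|A\cap R|/\ell,\ |A|/m\}$. The fraction $|A\cap R|/\ell$ has mean $|A|/m$ and variance at most $1/(4\ell)$, so the maximum has expectation at most $|A|/m+1/(2\sqrt\ell)$. Average over $R$ and add $|A|/m$. $\square$

*Proof of Theorem 3.* Take $n$ independent hard buyers, and scale the valuation of buyer $i$ by $\alpha^{n-i}$. Fix $n$ and let $\ell\to\infty$. By Lemma 2, every mechanism satisfies

$$\mathbb E\Big[v_i(S_i)+\alpha^{n-i}\frac{|A_i|}{m}\Big]\le\alpha^{n-i+1}\,\frac{\mathbb E|A_{i-1}|}{m}+o(1).$$

Summing over $i$ bounds its welfare by $\alpha^n+o(1)$.

Now consider the following online policy. A buyer with $r>0$ receives the available part of her set $R$. The first buyer with $r=0$ receives all remaining items. Before she arrives, at most an $n/\ell$ fraction of the items is gone. Hence

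$$\mathrm{ON}\ge\sum_{i=1}^n(1-P)^{i-1}\alpha^{n-i}(\mu+\alpha P)-o(1).$$

After division by $\alpha^n$, the sum tends to $(\mu+\alpha P)/(\alpha-1+P)$ as $n\to\infty$. By (3) and $\alpha=r_0+\kappa$, this limit is $\kappa$. $\square$

### 4.2 A Matching Mechanism

**Theorem 4.** *For all list prices $q$ and all $\varepsilon\in(0,1)$, there is a $(\kappa,\varepsilon)$-conversion of $q$ in which the buyer always pays her full value. Consequently, every instance admits a truthful sequential mechanism with revenue at least $(1-2n\varepsilon)\,\mathrm{ON}/\kappa$.*

The idea is to let the buyer unlock a convex set of lotteries by showing that she values some bundle above its list price. She then gets her favorite unlocked lottery, which need not involve that bundle.

**Unlocked lotteries.** Put $c=q/\kappa$. For a nonnegative vector $\pi=(\pi_S)_{S\subseteq A}$, write $|\pi|=\sum_S\pi_S$, $v(\pi)=\sum_S\pi_Sv(S)$, and $c(\pi)=\sum_S\pi_Sc(S)$.

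A *witness* for $v$ is a pair $(B,y)$ with $B\subseteq A$, $c(B)>0$, and $\kappa<y\le v(B)/c(B)$. Let $b_y=(y-\kappa)/(y-1)$. The witness unlocks the set

$$\Pi(B,y)=\Big\{\pi\ge0:\ |\pi|\le1+b-(b/b_y)^{y/(y-1)},\ \text{ where } b=\frac{c(\pi)}{c(B)}\Big\}.\tag{4}$$

Let $\Pi_0=\{\pi\ge0:|\pi|\le1,\ c(\pi)=0\}$. Let $\Pi(v)$ be the union of $\Pi_0$ and the sets unlocked by all witnesses for $v$. It has three properties.

- **It is monotone.** If $\hat v\le v$ pointwise, every witness for $\hat v$ is a witness for $v$, so $\Pi(\hat v)\subseteq\Pi(v)$.

- **Every $\pi\in\Pi(v)$ has $|\pi|\le\kappa$.** The bound in (4) is concave in $b$ and is maximized at $b=b_y(1-\kappa/y)^{y-1}$. Its value there is $1+(1-\kappa/y)^y/(y-1)$, which is at most $\kappa$ by (1).

- **It is compact.** There are finitely many bundles $B$, and the constraint is continuous for $y>\kappa$. If $y\downarrow\kappa$ along a sequence, then $b_y\to0$ while $b$ stays bounded. This forces $b\to0$, so every limit point lies in $\Pi_0$.

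The main step is to show that the buyer's favorite point is also good for the seller.

**Lemma 3.** *If $\pi$ maximizes $v(\pi)$ over $\Pi(v)$, then $v(\pi)-c(\pi)\ge u(v)$.*

*Proof.* Write $V=v(\pi)$, $z=c(\pi)$, and $u=u(v)=\max_S\,v(S)-\kappa c(S)$. If $u=0$, there are no witnesses, so $z=0$ and we are done. Assume $u>0$, and let $S^*$ attain it.

Placing mass $u/(v(S^*)-c(S^*))$ on $S^*$ alone gives a point of $\Pi(v)$. Indeed, if $c(S^*)=0$, this point lies in $\Pi_0$. Otherwise the mass equals $b_y$ for the witness $(S^*,\,y=v(S^*)/c(S^*))$, and (4) holds with equality. Therefore

$$V\Big(1-\frac{c(S^*)}{v(S^*)}\Big)\ge u.$$

This proves the lemma unless

$$\frac zV>\frac{c(S^*)}{v(S^*)},\tag{5}$$

which we now assume.

Since $z>0$, the point $\pi$ lies in some unlocked set $\Pi(B,y)$, and maximizes $v$ over it. The constraint in (4) is convex and differentiable, and is slack near $0$, so the KKT conditions apply. Let $\theta$ be the derivative of $(b/b_y)^{y/(y-1)}$ at $b=z/c(B)$. Then $(b/b_y)^{y/(y-1)}=\theta b\,(y-1)/y$. There is a multiplier $\lambda\ge0$ such that, with $\gamma=\lambda(\theta-1)/c(B)$,

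$$v(S)\le\lambda+\gamma\,c(S)\quad\text{for all }S\subseteq A,\qquad\text{with equality if }\pi_S>0.\tag{6}$$

Since $V>0$, we have $\lambda>0$, so (4) is tight. Summing (6) against $\pi$ gives

$$V=\lambda\Big(1+b-\theta b\,\frac{y-1}{y}\Big)+\lambda(\theta-1)b=\lambda+\frac{\lambda\theta b}{y}.$$

Applying (6) to the witness gives $y\,c(B)\le v(B)\le\lambda\theta$. Hence $\lambda\theta b/y\ge b\,c(B)=z$, that is,

$$V-z\ge\lambda.$$

If $\gamma\le\kappa$, then (6) gives $u\le\lambda+(\gamma-\kappa)c(S^*)\le\lambda$, and we are done.

Suppose instead that $\gamma>\kappa$. Some $S$ in the support of $\pi$ has $c(S)/v(S)\ge z/V$. By (5) and (6),

$$\frac{c(S)}{\lambda+\gamma c(S)}=\frac{c(S)}{v(S)}>\frac{c(S^*)}{v(S^*)}\ge\frac{c(S^*)}{\lambda+\gamma c(S^*)}.$$

Thus $c(S)>c(S^*)$. But then

$$v(S)-\kappa c(S)=\lambda+(\gamma-\kappa)c(S)>\lambda+(\gamma-\kappa)c(S^*)\ge u,$$

contradicting the definition of $u$. $\square$

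*Proof of Theorem 4.* The menu has one option for each reported valuation $\hat v$ on $A$. Let $\hat\pi$ maximize $\hat v$ over $\Pi(\hat v)$. The option has two branches.

- With probability $1-\varepsilon$, allocate each bundle $S$ with probability $\hat\pi_S/\kappa$, and nothing with the remaining probability.
- With probability $\varepsilon$, run an *audit*: draw $S\subseteq A$ uniformly, and allocate it with probability $1-e^{-\hat v(S)}$.

In both branches, a buyer who receives $S$ pays $\hat v(S)$.

The truthful report is feasible. A report with $\hat v(S)>v(S)$ for some $S$ is not, because the audit violates the buyer's constraint with positive probability. Any other false report satisfies $\hat v\le v$. By monotonicity of $\Pi$, it does no better in the first branch, and it does strictly worse in the audit. So the buyer reports truthfully and pays her full value. She may leave instead only if $v$ vanishes on $A$, in which case (2) is trivial.

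By Lemma 3,

$$\mathbb E[\kappa v(S)-q(S)]\ge(1-\varepsilon)\big(v(\hat\pi)-c(\hat\pi)\big)-\varepsilon q(A)\ge(1-\varepsilon)u(v)-\varepsilon q(A).$$

This implies (2), since $u(v)\le v(A)$. Revenue equals welfare, so Lemma 1 completes the proof. $\square$

## 5 Posted Prices with Rationing

The audit above is a rare event, and it would not deter a buyer who averages her constraint over lotteries. We now give a rule that needs no audit and no report of the valuation. It loses only about two percentage points.

**The mechanism.** For $\eta\ge0$ and $\sigma\in[0,1]$, define

$$\psi_\eta(\sigma)=\max_{\sigma\le s\le1}(1-s)e^{\eta s},\qquad M(\eta)=\psi_\eta(0)=\begin{cases}1,&\eta\le1,\\ e^{\eta-1}/\eta,&\eta>1.\end{cases}$$

Let $\bar\kappa\approx1.21939$ be the unique number above $1$ with $\int_0^\infty e^{-\bar\kappa\eta}M(\eta)\,d\eta=1$. Let $h(t)=1-\varepsilon e^{-t}$.

The seller draws $\eta$ with density $e^{-\bar\kappa\eta}M(\eta)$ and announces it. The buyer may name a bundle $S$ and a bid $t>0$ with $t\ge q(S)$. With probability

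$$h(t)\cdot\frac{\psi_\eta(q(S)/t)}{M(\eta)},$$

she receives $S$ and pays $t$. Otherwise she receives and pays nothing. The factor $h$ serves only to make higher bids strictly better.

**Theorem 5.** *For every $\varepsilon\in(0,1)$, and under either ROI constraint, this rule is a $(\bar\kappa,\varepsilon)$-conversion of $q$ in which the buyer always pays her full value. With opportunity-cost prices, its revenue is at least $(1-2n\varepsilon)\,\mathrm{ON}/\bar\kappa$, where $1/\bar\kappa>0.820$.*

*Proof.* Under either constraint, an option with positive service probability is feasible exactly when $t\le v(S)$. A positive service probability strictly increases with $t$, so the buyer bids $t=v(S)$. Her expected value is therefore $f(\eta)/M(\eta)$, where

$$f(\eta)=\max\big\{h(v(S))\,v(S)\,(1-s)\,e^{\eta s}:\ S\subseteq A,\ s\in[0,1],\ q(S)\le s\,v(S)\big\}.$$

The feasible set does not depend on $\eta$. So $f$ is locally Lipschitz, and at almost every $\eta$, each maximizer $(S,s)$ satisfies $f'(\eta)=sf(\eta)$.

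The buyer's choice corresponds to such a maximizer, and she is served with probability $h(v(S))(1-s)e^{\eta s}/M(\eta)$. Since $q(S)\le s\,v(S)$, the left side of (2), conditioned on $\eta$, is at least

$$\frac{(\bar\kappa-s)f(\eta)}{M(\eta)}=\frac{\bar\kappa f(\eta)-f'(\eta)}{M(\eta)}.$$

Averaging over $\eta$ gives

$$\int_0^\infty e^{-\bar\kappa\eta}\big(\bar\kappa f(\eta)-f'(\eta)\big)\,d\eta=\Big[-e^{-\bar\kappa\eta}f(\eta)\Big]_0^\infty=f(0),$$

where we used $f(\eta)\le v(A)e^\eta$ and $\bar\kappa>1$.

If $u(v)>0$, take a bundle $S^*$ attaining it and $s=q(S^*)/v(S^*)$. This shows $f(0)\ge(1-\varepsilon)u(v)$, which is also true when $u(v)=0$. Thus (2) holds, and Lemma 1 gives the revenue bound. $\square$

## 6 Prophet Inequalities with Value Maximizers

Opportunity-cost prices depend on the arrival order and may be hard to compute. For XOS valuations, our conversions can be applied to static item prices instead.

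**XOS valuations.** For each valuation profile, fix an optimal allocation of all items, and for each buyer fix a clause attaining her value for her bundle. Let $a_j$ be the weight of item $j$ in its owner's clause, so that $\sum_j\mathbb E[a_j]=\mathrm{OPT}$. Following Feldman et al. [2015], put $p_j=\frac12\mathbb E[a_j]$ and $q(S)=\sum_{j\in S}p_j$.

**Proposition 3.** *With XOS valuations and any fixed arrival order, offering each buyer an independently drawn $(K,\varepsilon)$-conversion of these prices gives welfare at least $(\frac12-2n\varepsilon)\,\mathrm{OPT}/K$. For small $\varepsilon$, Theorems 4 and 5 therefore give revenue at least $0.420\cdot\mathrm{OPT}$ and $0.410\cdot\mathrm{OPT}$, respectively.*

These are the same prices for which $1/4$ is tight without rationing [Kroll and Reiffenhäuser, 2026]. A seller who cannot ration can still beat $1/4$, by choosing different item prices.

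**Proposition 4.** *With XOS valuations and any fixed arrival order, some static anonymous item prices achieve welfare at least $\mathrm{OPT}/C>0.317\cdot\mathrm{OPT}$, where $C\approx3.1462$ is the root above $1$ of $C-\ln C=2$.*

In the other direction, a single hard buyer suffices to rule out $1/2$.

**Proposition 5.** *With three XOS buyers, under either ROI constraint, no sequential mechanism guarantees more than a $\kappa/(1+\kappa^2)\approx0.4926$ fraction of $\mathrm{OPT}$ as welfare.*

**Subadditive valuations.** Any prophet inequality of the form $\mathrm{ON}\ge\beta\cdot\mathrm{OPT}$ transfers to value maximizers through our results. Kroll et al. [2026, Theorem 1.1] show that for finitely supported distributions over monotone subadditive valuations, online algorithms achieve $(1/4-\varepsilon)\,\mathrm{OPT}$ for every $\varepsilon>0$. Hence $\mathrm{ON}\ge\mathrm{OPT}/4$ for these distributions. Theorems 4 and 5 then give revenue at least $0.210\cdot\mathrm{OPT}$ and $0.205\cdot\mathrm{OPT}$, and Proposition 2 gives welfare at least $0.158\cdot\mathrm{OPT}$.

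## 7 Conclusion and Future Work

The lossless single-item reduction between value maximizers and utility maximizers does not extend to combinatorial auctions. The fraction that survives is exactly $1-1/e$ with posted bundle prices and exactly $1/\kappa$ with general mechanisms, and in the second case it can be collected as revenue. Two constants remain undetermined. Under the averaged constraint, the exchange rate lies between $0.820$ and $0.841$. Against the offline optimum, the best ratio for XOS valuations lies between $0.420$ and $0.493$. It would also be interesting to find the exchange rate when buyers have budgets or mixed objectives.

## A Omitted Proofs

*Proof of the upper bound in Proposition 2.* Call an instance *capped* if its buyers obtain expected total value at most $1$ whenever they arrive consecutively and face posted bundle prices. We require this also inside any larger auction, conditioned on any history, where these buyers ignore the additional items. A single buyer with value $1$ for a single item is a capped instance with $\mathrm{ON}=1$.

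Put $g=1-1/e$, and fix $\varepsilon>0$ and an integer $N\ge3$. Given a capped instance $I$, take $N$ independent copies on disjoint items, scale each by $g/N$, and let them arrive one after another. Add a new item $o$, and a new buyer who arrives first. Let $z(S)$ be $g/N$ times the number of copies whose items all lie in $S$. The new buyer has valuation

$$v(S)=(1+\varepsilon z(S))\cdot\mathbb I[o\in S\text{ and }z(S)\ge L].$$

Here $L\in[0,g]$ is random, with $\Pr[L\le x]=\frac1{e(1-x)}$ for $x\in[0,g]$.

Fix the prices she faces. Let $Z$ be the largest $z(S)$ among offered bundles that contain $o$ and cost at most $1+\varepsilon z(S)$.

- If there is no such bundle, or if $L>Z$, she obtains value $0$. The copies contribute at most $g$ in expectation.
- If $L\le Z$, she takes a bundle with $z(S)=Z$ and obtains at most $1+\varepsilon$. The copies contribute at most $g-Z$ in expectation.

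So the expected total is at most $g$ if $Z$ is undefined, and otherwise at most

$$g+\varepsilon+(1-Z)\Pr[L\le Z]=1+\varepsilon.$$

Dividing all values by $1+\varepsilon$ gives a capped instance $I'$.

An online policy can give the new buyer $o$ and $\lceil LN/g\rceil$ copies, and act optimally on the other copies. Since $\mathbb E[g-L]=\int_0^g\Pr[L\le x]\,dx=1/e$,

$$\mathrm{ON}(I')\ge\frac{1+(1/e-1/N)\,\mathrm{ON}(I)}{1+\varepsilon}.$$

Iterating gives capped instances with $\liminf\mathrm{ON}\ge1/(1-1/e+\varepsilon+1/N)$. Now let $\varepsilon\to0$ and $N\to\infty$. $\square$

*Proof of Proposition 3.* We use the resampling argument of Feldman et al. [2015], stated for arbitrary item prices $p$ so that we can reuse it. Let $x_j$ be the probability that item $j$ is allocated.

For buyer $i$, draw fresh valuations $v'_{-i}$ for the other buyers. Let $T_i$ be the set of items $j\in A_{i-1}$ that go to $i$ in the optimum for $(v_i,v'_{-i})$ and have $a_j\ge p_j$ in that profile. By the XOS property, $v_i(T_i)\ge\sum_{j\in T_i}a_j$. The set $A_{i-1}$ is independent of this profile, and it contains $j$ with probability at least $1-x_j$. Summing over $i$ gives

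$$\sum_i\mathbb E\Big[v_i(T_i)-\sum_{j\in T_i}p_j\Big]\ge\sum_j(1-x_j)\,\mathbb E[(a_j-p_j)^+],\tag{7}$$

$$\sum_i\mathbb E[v_i(T_i)]\ge\sum_j(1-x_j)\,\mathbb E\big[a_j\,\mathbb I[a_j\ge p_j]\big].\tag{8}$$

For $p_j=\frac12\mathbb E[a_j]$, we have $\mathbb E[(a_j-p_j)^+]\ge p_j$. Also, $\mathbb E[v_i([m])]$ and $q([m])$ are at most $\mathrm{OPT}$. Summing (2) over the buyers and using (7),

$$K\sum_i\mathbb E[v_i(S_i)]\ge\sum_jx_jp_j+\sum_j(1-x_j)p_j-2n\varepsilon\,\mathrm{OPT}=\Big(\frac12-2n\varepsilon\Big)\mathrm{OPT}.\qquad\square$$

*Proof of Proposition 4.* Assume $\mathrm{OPT}>0$. Let $\mu_j=\mathbb E[a_j]$ and $Q_j(p)=\mathbb E[a_j\,\mathbb I[a_j\ge p]]$. For $\rho>0$, set

$$p_j(\rho)=\max\{p\ge0:Q_j(p)\ge\rho p\},\qquad y_j(\rho)=\rho\,p_j(\rho)\le\mu_j.$$

The maximum exists because $Q_j$ is bounded, nonincreasing, and left-continuous. Let $w(\rho)$ be the welfare obtained by posting these prices.

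Welfare is at least revenue, so $w(\rho)\ge\sum_jx_jp_j(\rho)$. Buyer $i$ can afford $T_i$, so (8) gives $w(\rho)\ge\sum_j(1-x_j)y_j(\rho)$. Together,

$$(1+\rho)\,w(\rho)\ge\sum_jy_j(\rho).\tag{9}$$

We claim that $\int_0^\infty\ln(\mu_j/y_j(\rho))\,d\rho\le1$ whenever $\mu_j>0$. Let $\phi$ be the nonincreasing quantile function of $a_j$ on $(0,1)$, and let $\Phi(t)=\int_0^t\phi$. Suppose $\phi(t)>0$ and $\rho\ge\Phi(t)/\phi(t)$. Then $p=\Phi(t)/\rho$ is at most $\phi(t)$, so $Q_j(p)\ge\Phi(t)=\rho p$. This means $y_j(\rho)\ge\Phi(t)$. By Fubini's theorem and the substitution $y=\Phi(t)$,

$$\int_0^\infty\ln\frac{\mu_j}{y_j(\rho)}\,d\rho=\int_0^{\mu_j}\big|\{\rho:y_j(\rho)<y\}\big|\,\frac{dy}{y}\le\int_{\{\phi>0\}}\frac{\Phi(t)}{\phi(t)}\cdot\frac{\phi(t)}{\Phi(t)}\,dt\le1,$$

which proves the claim. Jensen's inequality with weights $\mu_j/\mathrm{OPT}$ now gives

$$\int_0^\infty\ln\frac{\mathrm{OPT}}{\sum_jy_j(\rho)}\,d\rho\le1,$$

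and the integrand is nonnegative. If $w(\rho)<\mathrm{OPT}/C$ for all $\rho$, then by (9) this integral would exceed

$$\int_0^{C-1}\ln\frac C{1+\rho}\,d\rho=C-1-\ln C=1,$$

a contradiction. $\square$

*Proof of Proposition 5.* Use the notation of Section 4.1, and let $\ell\to\infty$. The three buyers are as follows.

- Buyer 1 has valuation $\kappa|S|/m$.
- Buyer 2 is a hard buyer with probability $\omega=(\kappa-1)/(\alpha-1)<1$, and otherwise has the zero valuation.
- Buyer 3 has valuation $|S\cap R'|/\ell$, where $R'$ is an independent uniformly random set of $\ell$ items.

Given $A_2$, buyer 3 obtains at most $|A_2|/m$ in expectation. By Lemma 2, given $A_1$, buyers 2 and 3 together obtain at most

$$(1-\omega+\omega\alpha)\frac{|A_1|}{m}+o(1)=\kappa\,\frac{|A_1|}{m}+o(1).$$

So every mechanism has welfare at most $\kappa+o(1)$.

In hindsight, give $R'$ to buyer 3. If buyer 2 is hard with $r=0$, give her everything else. If she is hard with $r>0$, give her $R\setminus R'$. Give all remaining items to buyer 1. By (3),

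$$\mathrm{OPT}\ge1+\kappa+\omega\big(\mu+P(\alpha-\kappa)\big)-o(1)=1+\kappa+\kappa(\kappa-1)-o(1)=1+\kappa^2-o(1).\qquad\square$$
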